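# Polynomially Correlated Knapsack of Fixed Degree $m\ge 2$ has a Randomized FPTAS with Exponent $3/2+\eta$

Claude

*Autonomous unpublished manuscript*

## Abstract

Karande showed that 0-1 knapsack stays NP-complete when every value is the $m$-th power of the corresponding weight. We ask how fast this problem can be approximated. For every fixed integer $m\ge2$ and every fixed $\eta>0$, we give a randomized $(1-\varepsilon)$-approximation that respects the capacity and takes time $\tilde O(n+\varepsilon^{-3/2-\eta})$. The best exponent previously available to our knowledge, which is also the best for $m=1$ (subset sum), is $1.834$. We also show that any exponent below $3/2$ would yield a truly subquadratic algorithm for the decision version of $(\min,+)$-convolution.

## 1 Introduction

Fix a positive integer $m$. Given positive integers $a_1,\dots,a_n$ and $b$, the optimization version of *Polynomially Correlated Knapsack*, denoted $\mathcal X_m$, is the integer program

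$$\max\sum_{i=1}^n a_i^mx_i$$
$$\sum_{i=1}^n a_ix_i\le b$$
$$x_i\in\{0,1\}$$

For a set $Y$ of items, write $w(Y)=\sum_{i\in Y}a_i$ for its weight and $p(Y)=\sum_{i\in Y}a_i^m$ for its value. We call $Y$ a *packing* if $w(Y)\le b$. An approximation scheme finds a packing of value at least $(1-\varepsilon)\mathrm{OPT}$. A *weak* scheme only has to find a set of weight at most $(1+\varepsilon)b$ and value at least $\mathrm{OPT}/(1+\varepsilon)$.

We use the word RAM, with $n$, the integer $1/\varepsilon$ and each input number fitting in $O(1)$ words. Constants may depend on $m$, and $\tilde O$ hides powers of $\log(n+1/\varepsilon)$.

Karande [Kar09] proved $\mathcal X_m$ NP-complete by a reduction from $\mathcal X_1$, which is subset sum. We know of no approximation scheme designed for $m\ge2$. General knapsack has schemes with running time $\tilde O(n+\varepsilon^{-2})$ [CLMZ24], [Mao24]. Breaking the exponent 2 requires subquadratic $(\min,+)$-convolution, even for subset sum [BN21], and such an algorithm was found only recently [AV26]. Every convolution exponent transfers to knapsack [CLMZ26], and the best we know of is Liu's $1.834$, as reported in [Zho26].

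Weak approximation is faster. By [CLMZ26, Theorem 1.2] and [JPSX26, Theorem 1.3], general knapsack has a deterministic weak scheme with running time $\tilde O(n+\varepsilon^{-3/2-\eta})$ for every fixed $\eta>0$. Our main theorem attains this bound without exceeding the capacity.

**Theorem 1.1** *For every fixed integer $m\ge2$, a randomized algorithm returns a packing for $\mathcal X_m$ that has value at least $(1-\varepsilon)\mathrm{OPT}$ with probability at least $0.9$. It makes one call to a weak scheme with accuracy $\tilde\Omega(\varepsilon)$, and otherwise takes expected time $\tilde O(n+\varepsilon^{-3/2})$. Its total expected time is therefore $\tilde O(n+\varepsilon^{-3/2-\eta})$ for every fixed $\eta>0$.*

Let CONV be the decision version of $(\min,+)$-convolution. Given sequences $A,B,C$ of $N$ polynomially bounded integers each, it asks whether $A_i+B_j\le C_{i+j}$ for some $i,j$.

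**Theorem 1.2** *Fix an integer $m\ge2$ and a real $c\ge1$. If $\mathcal X_m$ has an approximation scheme with running time $\tilde O(n+\varepsilon^{-c})$, then CONV can be solved in time $O(N^{4c/3+\eta})$ for every $\eta>0$, by a randomized algorithm if the scheme is randomized.*

Thus the exponent $3/2$ corresponds exactly to brute force for CONV. Since brute force can now be beaten, Theorem 1.2 does not show that $3/2$ is optimal.

Theorem 1.1 reverses the comparison suggested by Karande's reduction. The same bound for subset sum would solve CONV in time $\tilde O(N^{3/2+\eta})$ (see section 6). Unless that is possible, squaring the values makes the problem *easier* to approximate.

The idea of the proof is the following. A step of Bellman's dynamic program compares a staircase with a translate of it, and the work is concentrated where the two nearly touch. For $m\ge2$ the translation vectors $(a,a^m)$ lie on a curved arc, which makes near contacts rare. The main difficulty is that a solution may contain many items, so that rounding errors accumulate. We overcome it by showing that, whenever a weak scheme does not suffice, near-optimal packings have a very regular form.

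Section 2 isolates these *rigid* instances. Section 3 uses curvature to speed up Bellman's step, and section 4 applies it to rigid instances, which completes Theorem 1.1. Section 5 proves Theorem 1.2.

## 2 A special case: rigid instances

Delete the items heavier than $b$, and assume that the rest do not all fit. Sort them by decreasing weight, let $G$ be the longest prefix that fits, and put $K=|G|\ge1$. Scale so that the first item outside $G$ has weight 1. Then $\mathrm{OPT}\ge K$ and $b-w(G)<1$. Every set $Y$ satisfies the usual reduced cost identity

$$p(Y)-p(G)=w(Y)-w(G)-\sum_{i\in Y\triangle G}|a_i^m-a_i|.\tag{1}$$

Hence $\mathrm{OPT}<p(G)+1$, and an optimal packing contains every item of weight at least 2. We pack these items in advance, remove them from the instance and from $G$, and reduce $b$ accordingly, leaving $K$ unchanged. Now all weights are below 2, $b\le3K$ and $\mathrm{OPT}=O(K)$. Put

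$$\rho=\varepsilon K,\qquad L=\lceil C\log(n+1/\varepsilon)\rceil,\qquad E=C_0L\rho,\qquad\Lambda=m2^{m-1},$$

where $C$ and $C_0$ are large constants. It suffices to achieve additive error $O(E)$, since we can divide $\varepsilon$ by a logarithmic factor at the start. We assume $E\le1$, as otherwise $G$ is good enough.

Call the instance **rigid** if every set of weight at most $b-\rho$ has value less than $\mathrm{OPT}-E$.

**Lemma 2.1** *If the instance is not rigid, one call to a weak scheme gives a packing of value $\mathrm{OPT}-O(E)$.*

**Proof:** Use capacity $b-\rho$ and accuracy $\varepsilon/3$. The returned set has weight at most $b-\rho+\varepsilon b/3\le b$. Its value is at least $(\mathrm{OPT}-E)/(1+\varepsilon/3)=\mathrm{OPT}-O(E)$. □

An item is *small* if its weight is at most $1/2$, and *large* otherwise. Let $I_j=[1+(j-\frac12)\rho,\,1+(j+\frac12)\rho)$ for $j\in\mathbb Z$. The large items with value in $I_j$ form *cell $j$*. The small items are first divided into *classes* with weights in $(s/2,s]$, for $s=\frac12,\frac14,\dots$. Each class is then divided into cells by the same intervals $I_j$. Ties in weight are broken in a fixed way.

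A *slide* either replaces a packed item by an unpacked item from the same cell that is no heavier, or deletes an item of value at most $\rho$. The value lost in a slide is at most $\rho$. It is also at most $\Lambda$ times the weight lost.

**Lemma 2.2** *In a rigid instance, let $Y$ be a packing with $p(Y)\ge\mathrm{OPT}-E/2$, and let $Y'$ be obtained from $Y$ by slides. Then $w(Y')>b-\rho$ and $p(Y')\ge p(Y)-\Lambda\rho$.*

**Proof:** Rigidity gives $w(Y)>b-\rho$. While the weight stays above $b-\rho$, the total value lost is at most $\Lambda\rho$. A first slide to weight at most $b-\rho$ would leave value at least $\mathrm{OPT}-E/2-(\Lambda+1)\rho\ge\mathrm{OPT}-E$. This contradicts rigidity. □

The set $G$ contains every cell $j>0$ and is disjoint from every cell $j<0$. Form $G^*$ by replacing the items of $G$ in cell 0 with equally many of the lightest items of that cell. We say that $Y$ *flips* the large items in $Y\triangle G^*$, so each flip is an addition or a removal. Put

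$$k=\min(K,1/\rho),\qquad d_j=\max(|j|\rho,\,1/k).$$

An item in cell $j$ has weight and value within $2d_j$ of 1. We call $d_j$ the *cost* of flipping it.

**Lemma 2.3** *Let $Y$ be a packing with $p(Y)\ge\mathrm{OPT}-1$. Suppose that, in cell 0, it either takes the lightest items or flips $O(k)$ items. Then its small items weigh at most 4 in total, its flips have total cost $O(1)$, and its numbers of additions and removals differ by at most 9.*

**Proof:** By (1) we have $|w(Y)-w(G)|\le1$, and the sum in (1) is at most 2. A small item contributes at least $a_i/2$ to that sum, and a large item at least $|a_i-1|/2$. This gives the first claim. It also shows that the numbers of large items in $Y$ and $G$ differ by at most $1+4+4$, which is the last claim.

A flip in cell $j\ne0$ contributes $\Omega(|j|\rho)$ to the sum. So there are $O(1/\rho)$ such flips, and there are also $O(K)$ because $b\le3K$. Their number is therefore $O(k)$ and their total cost is $O(1)$. It follows that the numbers of items of $Y$ and $G^*$ in cell 0 differ by $O(k)$. Under either hypothesis, $Y$ makes $O(k)$ flips in that cell, each of cost $1/k$. □

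In a rigid instance, slide an optimal packing until it has no item of value at most $\rho$ and takes the lightest items of every cell. Call the result $X_0$. Lemma 2.2 gives $p(X_0)\ge\mathrm{OPT}-\Lambda\rho$.

The items of cell $j$ outside $G^*$, lightest first, form an *adding chain*. Those inside $G^*$, heaviest first, form a *removing chain*. By Lemma 2.3, $X_0$ flips a prefix of each chain, of length at most $C_1/d_j$ for a constant $C_1$. We truncate the chains to this length and never flip any other item.

## 3 Adding items to a table

A *table* of grain $\delta$ and size $V\ge1$ is a nondecreasing map $F:\mathbb Z\to[-V,V]\cup\{\infty\}$ that is constant below $-V/\delta$ and infinite above $V/\delta$. In our applications $F[t]$ is the weight of a stored solution whose *score*, a rounded value in units of $\delta$, is at least $t$. Solutions are stored by back pointers.

**Lemma 3.1** *Let $0<\delta\le r\le1$. Let $Q$ be a set of items with weights in $[1/2,2]$, at most $\mu$ of which have values in any one interval of length $r$. Suppose they have integer scores with $|\delta\sigma_i-a_i^m|=O(r)$. Fix a table $F$ of grain $\delta$ and size $V$, and let $R$ contain each item of $Q$ independently with probability $\pi$. Given $R$, the tables*

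$$H_\ell[t]=\min\{F[t-\sigma(S)]+w(S):S\subseteq R,\ |S|=\ell\},\qquad0\le\ell\le L,$$

*can be computed in expected time $\tilde O\big(\frac V\delta(1+\pi\mu r^{-1/2})\big)$.*

The geometric ingredient is an instance of Córdoba's argument for the planar Kakeya problem [Cór77].

**Lemma 3.2** *Let $P$ and $Z$ be sets of at most $N$ points in the plane, and let $\gamma>0$. Suppose that the second coordinates in $P$ differ pairwise by at least $\gamma$, and that every square of side $\gamma$ contains $O(1)$ points of $Z$. Join $x\in P$ to $z\in Z$ if $z-x$ is within $O(\gamma)$ of the arc $\{(a,a^m):1/2\le a\le2\}$. Then there are $O\big(N\sqrt{(1+1/\gamma)\log(2+1/\gamma)}\big)$ edges.*

**Proof:** Each $x$ has $O(1+1/\gamma)$ neighbours, so we may assume that $\gamma$ is below a small constant. Take $x,x'\in P$ with $x'-x=(u,v)$ and $i\gamma\le|v|<(i+1)\gamma$. A common neighbour has the form $z=x+(a,a^m)+O(\gamma)$, where $a,a-u\in[1/4,3]$ and

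$$a^m-(a-u)^m=v+O(\gamma).$$

This forces $i=O(1/\gamma)$. Once $i$ exceeds a constant, it also forces $|u|=\Omega(i\gamma)$. Since $m\ge2$, the derivative of the left side in $a$ has constant sign and magnitude $\Omega(|u|)$. Thus $a$ is confined to an interval of length $O(1/i)$.

So $x$ and $x'$ have $O(1/((i+1)\gamma))$ common neighbours, a bound which is trivial for bounded $i$. For given $x$ and $i$ there are at most two points $x'$. Hence $\sum_z\deg(z)^2=O(N\gamma^{-1}\log(1/\gamma))$, and Cauchy–Schwarz gives the result. □

**Proof of Lemma 3.1:** Start from $H_0=F$, with the other tables infinite, and insert the items of $R$ in random order. All tables have size $V'=O(LV)$. To insert an item of weight $a$ and score $\sigma$, we list for $\ell=L,\dots,1$ all indices $t$ with

$$H_{\ell-1}[t]+a<H_\ell[t+\sigma],\tag{2}$$

and then update the corresponding entries. Only a fixed range of $O(V'/\delta)$ indices matters. We bisect it recursively and abandon an interval $J$ if $H_{\ell-1}[\min J]+a\ge H_\ell[\max J+\sigma]$. By monotonicity, no solution of (2) is missed.

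An interval that is not abandoned and contains no solution is a *false alarm*. Up to logarithmic factors, the running time is $|R|$ plus the numbers of updates and false alarms. The first term has expectation $O(\pi\mu/r)$, which is within the bound.

- **Updates:** We use backwards analysis [Sei93]. After $i$ insertions, $H_\ell[t]$ depends only on the set of inserted items. It changed at the last insertion only if that item belongs to a fixed optimal subset, which has probability at most $L/i$. So the expected number of updates is $\tilde O(V/\delta)$.

- **False alarms:** Fix the current tables, $\ell$ and the length $|J|$. We count the false alarms that all the items of $Q$ together would raise. Each satisfies
$$H_\ell[\min J+\sigma]\le H_{\ell-1}[\min J]+a\le H_\ell[\max J+\sigma].$$
Cap $H_\ell$ at $V'+2$ and join the consecutive points $(H_\ell[t],\delta t)$ into a monotone curve of length $O(V')$. Put $\gamma=\max(r,\delta|J|)$ and $x_J=(H_{\ell-1}[\min J],\delta\min J)$. The inequalities show that $x_J+(a,a^m)$ is within $O(\gamma)$ of the curve.

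  Let $Z$ sample the curve at arc length spacing $\gamma$. Split the points $x_J$ into $\lceil r/\delta\rceil$ families, each with second coordinates at least $\gamma$ apart. Lemma 3.2 applies to each family with $N=O(V'/\gamma)$, and an edge accounts for $O(\mu\gamma/r)$ items. Summing over $\ell$ and $|J|$, the count is at most $\Theta=\tilde O(\frac V\delta\mu r^{-1/2})$.

  Given $|R|$ and the earlier insertions, the $i$-th item is uniform among $|Q|-i+1$ candidates. Given $|R|$, the expected number of false alarms is therefore at most
$$\sum_{i\le|R|}\frac{\Theta}{|Q|-i+1}\le\Theta\,\frac{|R|}{|Q|}(1+\ln|Q|).$$
  This has expectation $\tilde O(\pi\Theta)$. □

The proof is unchanged if weights carry additive tie-breaking tags and are compared lexicographically. Our first application handles the small items, using random batches as in [Bri17].

**Lemma 3.3** *In expected time $\tilde O(n+\rho^{-3/2})$ we can compute a list $\mathcal S$ of $O(1/\rho)$ sets of small items, each of weight at most 4. If the instance is rigid and $S_0$ is the small part of $X_0$, then with probability at least $0.99$ some $S\in\mathcal S$ has $w(S)\le w(S_0)$ and $p(S)\ge p(S_0)-O(L\rho)$.*

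**Proof:** Start with the table of the empty set, and process the classes with $s^m>\rho$ by increasing $s$. The set $S_0$ has at most $8/s$ items in class $s$, so we keep only the $8/s$ lightest items of each cell. Use grain $s\rho$ and scores $\lfloor a_i^m/(s\rho)\rfloor$.

Assign the items independently to $1/s$ random batches. For each batch, replace $F$ by $\min_{\ell\le L}H_\ell$ and discard entries of weight above 4. To pass to the next class, replace $F[t]$ by $F[2t]$. With probability at least $0.99$, no batch contains more than $L$ items of $S_0$. Each class then loses at most $9\rho$ in rounding, so the final table gives $\mathcal S$.

To bound the time, divide weights by $s$ and values by $s^m$. Lemma 3.1 applies with $r=\rho/s^m$, $\delta=sr$, $V=4/s$ and $\mu=O(1/s)$. Conditional on the earlier batches, $\pi$ is the reciprocal of the number of batches left, and these probabilities sum to $O(L)$. The class therefore costs

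$$\tilde O(s^{-3}r^{-3/2})=\tilde O(s^{3m/2-3}\rho^{-3/2})\le\tilde O(\rho^{-3/2}).\qquad\square$$

## 4 Approximating rigid instances

**Lemma 4.1** *There is an algorithm that runs in expected time $\tilde O(n+\varepsilon^{-3/2})$ on every instance. On a rigid instance, it finds a packing of value at least $\mathrm{OPT}-E$ with probability at least $0.9$.*

Cut each chain of cell $j$ into consecutive *chunks* of $h_j=\lceil\sqrt\rho/d_j\rceil$ items, the last one possibly shorter. Number them $u=1,2,\dots$, and call $\lfloor\log_2u\rfloor$ the *level* of chunk $u$.

We have $h_jd_j\ge\max(\sqrt\rho,1/k)$. So we can choose a power of two

$$T=\Theta\big(\min(k,\rho^{-1/2})\big)$$

that exceeds the number of chunks in every chain.

Call a chain *wide* if $h_j>1$. This requires $k>\rho^{-1/2}$ and $|j|<\rho^{-1/2}$, so there are $O(T)$ wide chains. They have $h_j\le2\sqrt\rho/d_j$. Using $k\rho\le1$, we obtain

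$$\max_jh_j\le1+k\sqrt\rho=O(\sqrt k),\qquad\sum_{\text{wide}}h_j=\tilde O(\rho^{-1/2}),\qquad\sum_{\text{wide}}h_j^2=O(k).\tag{3}$$

An *option* of a chunk flips its first $c\ge1$ items. It is *full* if $c=h_j$, and *partial* otherwise. Its weight and value are the changes it causes, which are negative in a removing chain. With $\delta=\rho/(TL)$, define its score as

$$\lfloor\text{value}/\delta\rfloor-2\cdot\text{level}-3\cdot[\text{the option is partial}].$$

A set $S\in\mathcal S$ has score $\lfloor p(S)/\delta\rfloor$.

A *configuration* $Y$ consists of one member of $\mathcal S$ and at most one option from each chunk. Its score $\sigma(Y)$ is the sum of their scores. Applied to $G^*$, it describes a set of items, to which $w(Y)$ and $p(Y)$ refer. Note that $p(Y)\ge p(G^*)+\delta\sigma(Y)$.

Let $W$ be 100 times the total number of options and members of $\mathcal S$. Give each of these an independent uniform *tag* in $\{0,\dots,W-1\}$, and add $uW$ to the tags of the options of chunk $u$. Among the configurations with $w(Y)\le b$, let $X$ maximize

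$$\Phi(Y)=\delta\sigma(Y)+2\Lambda\min(b-w(Y),\rho).$$

Break ties by least weight, and then by least total tag. By the isolation lemma [MVV87], whose proof allows fixed offsets, $X$ is unique with probability at least $0.99$.

For the proof of correctness, assume that the instance is rigid, that Lemma 3.3 succeeds, and that $X$ is unique. Replace the small part of $X_0$ by the set from Lemma 3.3. This gives a feasible configuration that uses $O(T)$ chunks, each of which loses $O(L\delta)$ to rounding and penalties. Comparing the two values of $\Phi$, we get

$$p(X)\ge\mathrm{OPT}-O(L\rho)\ge\mathrm{OPT}-E/2$$

when $C_0$ is large enough. Lemmas 2.2 and 2.3 therefore apply to $X$.

**Lemma 4.2** *In every chain, $X$ has the following properties.*

*(a) It uses at most one partial option.*

*(b) If it uses a chunk, it uses every chunk of lower level.*

*(c) Within each level, its full chunks form at most three intervals.*

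**Proof:** Moving flips to earlier positions in a chain is a sequence of slides. Suppose such a move loses value $D\ge0$. By Lemma 2.2 the unused capacity stays below $\rho$, so the second term of $\Phi$ increases by at least $2D$.

- **(a)** Suppose chunks $u<v$ are both partial. Move flips from $v$ to $u$ until $u$ is full or $v$ is unused. The floors lose less than $D/\delta+2$, and a penalty of 3 disappears. So $\Phi$ increases, a contradiction.

- **(b)** Move an option to an unused chunk of lower level. The floor loses less than $D/\delta+1$, and the penalty drops by at least 2. Again $\Phi$ increases.

- **(c)** The scores $\sigma_u$ of the full options are nondecreasing along a level. Suppose that $u<v$, where $u$ is unused and $v$ is full, and put $z=\sigma_v-\sigma_u$. Move the option from $v$ to $u$. If $z\ge2$, then $2D>2(z-1)\delta\ge z\delta$, so $\Phi$ increases. If $z=0$, neither $\Phi$ nor the weight gets worse, and the tag decreases. Hence $z=1$.

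  It follows that all full chunks after the first unused chunk have the same score, and that no unused chunk lies between two of them. So the full chunks lie in two intervals of used chunks. Now apply (a). □

In particular, $X$ uses $O(T)$ chunks.

We next choose the order in which to process the chunks. Random orders are a known way of keeping knapsack tables short [BC23], [HX24]. Here we need a more evenly spread order, because chunks can be long.

There are $T$ *rounds*. For each level $i$, divide them into $2^i$ consecutive *$i$-epochs* of equal length, numbered from 0. For each chain and each level $i$, choose an independent uniform shift $\xi\in\mathbb Z/2^i\mathbb Z$. Chunk $2^i+x$ goes to the $i$-epoch $\mathrm{rev}_i(x)+\xi\bmod2^i$, where $\mathrm{rev}_i$ reverses $i$ binary digits. It then goes to an independent uniform round of that epoch. Note that $X$ is independent of this schedule.

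**Lemma 4.3** *For some $V=\tilde O(\sqrt k)$, the following hold with probability at least $0.99$. Every round contains at most $L$ chunks used by $X$. At every moment, the part $X'$ of $X$ processed so far satisfies $|w(X')-w(G^*)|\le V$ and $|\delta\sigma(X')|\le V$.*

**Proof:** The round of each chunk is uniform. A pair consisting of a chain and a level contributes at most one chunk to a given round, and different pairs are independent. The expected number of chunks of $X$ in a round is $O(1)$, so Chernoff's bound gives the first claim.

An aligned dyadic interval of $2^g$ chunks of level $i$ is sent to a residue class of epochs modulo $2^{i-g}$. So the number of its chunks in the first $\tau$ rounds is within 1 of $2^g\tau/T$. By Lemma 4.2, the full chunks of a chain form $O(L^2)$ such intervals, and at most one more chunk is used. Hence the number of flips of that chain in the first $\tau$ rounds differs by $\tilde O(h_j)$ from $\tau/T$ times its total.

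These differences have mean zero and are independent between chains. Since $X$ makes $O(k)$ flips, (3) gives $\sum h_j^2=O(k)$ over the chains it uses. By Hoeffding's inequality and Lemma 2.3, the numbers of additions and removals differ by $\tilde O(\sqrt k)$ after every round. Inside a round the difference changes by at most $L\max h_j=\tilde O(\sqrt k)$. Both quantities in the lemma are within $O(1)$ of this difference, again by Lemma 2.3. □

A chunk of level $i$ in epoch $e\ge2$ has a *parent*, namely the chunk of the same chain and level $i-1$ in epoch $\lfloor e/2\rfloor-1$. The parent is scheduled in an earlier round, and no chunk has more than two children. All other chunks are *roots*, and there are at most two of them per chain and level. We distinguish three kinds of chunks:

- **A:** roots of adding chains that are not wide;
- **B:** all other roots;
- **C:** chunks with a parent.

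**The algorithm.** Keep a table $F$ of partial configurations, initialized from $\mathcal S$. Weights are measured relative to $w(G^*)$, and entries are compared by weight and then by tag. Each round has one *stage* for every level and kind. A stage runs as follows.

1. Set $H_0=F$ and $H_1=\dots=H_L=\infty$.
2. Take the chunks of the stage in random order. For each chunk and for $\ell=L,\dots,1$, extend each entry $H_{\ell-1}[t]$ by each option of the chunk. If the option has score $\sigma$, store the result in $H_\ell[t+\sigma]$ when it improves that entry. **For kind C, extend only the entries that use the parent.**
3. For $|t|\le V/\delta$, set $F[t]=\min_{\ell,\,t'\ge t}H_\ell[t']$. Discard entries of weight above $V$.

At the end, return the most valuable packing in $F$, if there is one. The restriction in step 2 is related to the witness propagation of [DMZ23], [Jin24].

**Lemma 4.4** *If the conclusions of Lemma 4.3 hold, the final table contains $X$.*

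**Proof:** Let $X'$ be the part of $X$ processed so far, and suppose it has $\ell$ chunks in the current stage. We claim that $H_\ell[\sigma(X')]$ holds $X'$.

Suppose another configuration on the processed chunks had score at least $\sigma(X')$ and a pair (weight, tag) no larger than that of $X'$. Completing it with the rest of $X$ would contradict the choice and uniqueness of $X$. So $X'$ is stored as soon as it is generated, and it is never displaced.

It is generated by induction, since Lemma 4.2(b) shows that $X$ uses the parent of each of its chunks of kind C. By Lemma 4.3, the limits $L$ and $V$ never exclude it. □

**Lemma 4.5** *The expected running time is $\tilde O(n+\varepsilon^{-3/2})$.*

**Proof:** A small item, or a flip outside cell 0, contributes at least as much signed weight as signed value. The $O(k)$ possible flips in cell 0 violate this by $O(k\rho)=O(1)$ in total. Hence the weights in $F$ are at least $-V-O(1)$, and $F$ is a table of size $O(V)$.

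Put $M=V/\delta=\tilde O(\sqrt k\,T/\rho)$. Steps 1 and 3 cost $\tilde O(MT)$ in total. For step 2, condition on the shifts $\xi$ and consider the three kinds.

- **Kind A:** Apply Lemma 3.1 with $r=\rho$, taking $Q$ to be the unprocessed chunks of kind A in the current level and epoch. These are single items from distinct cells, so $\mu\le2$. Given the past, each lies in the current round independently with probability $\pi$, the reciprocal of the number of rounds left in the epoch. Only two epochs per level contain roots, so the values of $\pi$ sum to $\tilde O(1)$. The total cost is $\tilde O(M(T+\rho^{-1/2}))$.

- **Kind B:** There are at most $\min(K,O(1/\rho))=O(k)$ nonempty removing chains. With (3), this gives $\tilde O(k+\rho^{-1/2})$ options of kind B. Each costs $\tilde O(M)$ by a direct scan.

- **Kind C:** Fix a level $i$ and an epoch. The parents of its chunks all lie in one $(i-1)$-epoch, which has $2T/2^i$ rounds. An entry uses at most $L$ chunks from each stage, so it is eligible for $\tilde O(T/2^i)$ of the remaining chunks. Given the past, the next chunk is uniform among those remaining. Summing a harmonic series, the expected number of eligible pairs (entry, chunk) met in this epoch is $\tilde O(MT/2^i)$.

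  Over all levels and epochs there are $\tilde O(MT)$ such pairs in expectation. Each requires at most $1+k\sqrt\rho$ extensions, which gives $\tilde O(Mk)$ in total.

  To list the eligible entries, record every write to a table as a new leaf below the entry that was copied or extended. Mark the nodes that are currently in the tables. Store the Euler tour of this forest in a balanced search tree with counts of marks. The eligible entries are then the marked descendants of the nodes created by the parent chunk. Listing them takes logarithmic time per such node and per entry listed. Each node is queried at most twice, because a chunk has at most two children.

The total is

$$\tilde O\big(M\max(k,\rho^{-1/2})\big)=\tilde O\big((k/\rho)^{3/2}\big)\le\tilde O(\varepsilon^{-3/2}).$$

Since $\rho\ge\varepsilon$, preparing $\mathcal S$, the options and the schedule takes time $\tilde O(n+\varepsilon^{-3/2})$. All numbers occupy $O(1)$ words after clearing denominators. □

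Lemmas 4.2 to 4.5 establish Lemma 4.1. To obtain Theorem 1.1, run the algorithms of Lemmas 2.1 and 4.1, and return the best of their packings and $G$. Rigidity never has to be tested.

## 5 Reducing convolution to $\mathcal X_m$

**Lemma 5.1** *Fix $m\ge2$ and $\eta>0$. Given $N$ instances of CONV of length $N$, we can construct in time $\tilde O(N^2)$ an instance of $\mathcal X_m$ with $O(N^2)$ items, and an accuracy $\varepsilon=\Omega(N^{-2-\eta})$. The value of any $(1-\varepsilon)$-approximate packing determines whether one of the given instances is a yes-instance.*

Each instance will occupy a cluster of weights on which $a^m$ is almost linear, as in Karande's reduction. Behrend sets, used for subset sum in [ABHS22], will prevent the clusters from mixing.

**Proof:** Let $q$ be a large constant. Behrend's sphere construction [Beh46] gives a set $D\subseteq\{0,\dots,\lfloor q/100\rfloor\}$ with $|D|\ge q^{1/(1+\eta)}$ in which

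$$\xi_1+\xi_2+\xi_3+3\xi_5=6\xi_4$$

holds only if all five elements are equal. Choose positive rational constants $s\ll1/q$ and $\kappa\ll s^2$. The constants in the error terms below depend only on $m$.

Put $b=5+3s$ and $P=3+(1+s)^m+(1+2s)^m$. By the implicit function theorem, the equations

$$3x+y+z=b,\qquad3x^m+y^m+z^m=P$$

define functions $y(x),z(x)$ on $[1,1+\kappa]$ with $y(1)=1+s$ and $z(1)=1+2s$. Differentiating gives $y'=-6+O(s)$ and $z'=3+O(s)$.

Let $R$ be the least integer with $|D|^R\ge N$. Assign to the instances distinct *centres* $x=1+\kappa\sum_{r=1}^R\xi_rq^{-r}$, with digits $\xi_r\in D$. Put $\theta=\kappa q^{-R}$ and $u=s\theta/N$. Then $\theta\le1/N$ and $u=\Omega(N^{-2-\eta})$. Choose $\iota>0$ so that $\iota$ times the magnitude of any input entry is at most $su$.

For the instance $(A,B,C)$ with centre $x$, create items of *type 0* with weights

$$x+u(10N+i)+\iota A_i,\qquad x+u(30N+j)+\iota B_j,\qquad x-u(40N+l)-\iota C_l,$$

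for $0\le i,j,l<N$. Call the coefficient of $u$ the *code* of the item. Three codes sum to zero exactly when there is one of each form and $i+j=l$.

Add one item of *type 1* and one of *type 2*, whose weights sum to $b-3x$ and lie within $su$ of $y(x)$ and $z(x)$ respectively. They can be found by bisection. All weights can be given a common polynomially bounded denominator, which we clear at the end.

Six items never fit, and four have value at most $4+O(s)$. Five items of types $e_1,\dots,e_5$ have weight $5+s\sum e_i+O(\kappa)$ and value

$$5+ms\sum e_i+\binom m2s^2\sum e_i^2+O(s^3+\kappa).$$

Feasibility forces $\sum e_i\le3$. So the value is at most $P-\Omega(s^2)$ unless the types are $0,0,0,1,2$. Let such items have centres $x_1,\dots,x_5$, in this order. There are two cases.

1. **The centres are not all equal.** Let $r$ be the first position at which their digits differ, and put $\vartheta=\kappa q^{-r}\ge\theta$. Consider $\Xi=x_1+x_2+x_3+3x_5-6x_4$. Position $r$ contributes a nonzero multiple of $\vartheta$ to $\Xi$, and the later positions contribute less than $\vartheta/2$ in magnitude. Thus $|\Xi|\ge\vartheta/2$.

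   Compare the five weights with $(x_4,x_4,x_4,y(x_4),z(x_4))$. Each differs by $O(q\vartheta)$, and the derivative of $a^m$ is $m+O(s)$ throughout. So the total weight is $b+\Xi+O(sq\vartheta)$ and the total value is $P+m\Xi+O(sq\vartheta)$. Feasibility forces $\Xi\le-\vartheta/2$, and the value is then at most $P-u$.

2. **All centres equal $x$.** Let $\Sigma$ be the sum of the three codes. The weight is $b+u\Sigma+O(su)$. The value is $P+mx^{m-1}u\Sigma+O(su)$, because the second order terms are $O(s^2\theta^2)=O(su)$.

   If $\Sigma>0$, the items do not fit. If $\Sigma<0$, their value is at most $P-u$. If $\Sigma=0$, their value is at least $P-u/2$, and they fit exactly when $A_i+B_j\le C_{i+j}$.

Hence $\mathrm{OPT}\ge P-u/2$ if there is a yes-instance, and $\mathrm{OPT}\le P-u$ otherwise. Since $P<6$, any $\varepsilon\le u/20$ separates the two cases. □

Now take one instance of CONV of length $N^{3/2}$, and cut $A$ and $B$ into blocks of length $N$. After padding with large entries, the pairs of blocks give $O(N)$ instances of length $2N$. By Lemma 5.1, a scheme with exponent $c\ge1$ decides the original instance in time $\tilde O(N^{(2+\eta)c})$. As $\eta$ is arbitrary, Theorem 1.2 follows.

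## 6 Extensions and Other Remarks

For $m=1$ a single cluster suffices. Take only the items of type 0, with $x=1$, $u=1/(1000N)$ and $b=3$. They encode one instance of CONV with $1/\varepsilon=O(N)$. So a subset sum scheme with exponent $c\ge1$ solves CONV in time $\tilde O(N^c)$, in line with the equivalence of [BN21]. For $m\ge2$, a cluster is linear to within $\varepsilon$ only over a length of about $\sqrt\varepsilon$. The reduction uses about $\varepsilon^{-1/2}$ clusters, each costing $\varepsilon^{-1}$ by brute force, which accounts for the exponent $3/2$.

The $\eta$ in Theorem 1.1 comes only from the weak scheme, and sections 3 and 4 use no fast convolution. Since the output is always a packing, repetition makes the failure probability polynomially small.

We leave open whether the new convolution algorithms can be combined with curvature to go below $3/2$. Karande's hardness result also covers values that are $m$-th roots of the weights, and our algorithm does not address that case.

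## References

[ABHS22] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Trans. Algorithms* 18, 2022.

[AV26] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[BC23] K. Bringmann, A. Cassis. Faster 0-1-Knapsack via near-convex min-plus-convolution. arXiv:2305.01593.

[Beh46] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci.* 32, 1946.

[BN21] K. Bringmann, V. Nakos. A fine-grained perspective on approximating Subset Sum and Partition. SODA 2021.

[Bri17] K. Bringmann. A near-linear pseudopolynomial time algorithm for Subset Sum. SODA 2017.

[CLMZ24] L. Chen, J. Lian, Y. Mao, G. Zhang. A nearly quadratic-time FPTAS for Knapsack. STOC 2024.

[CLMZ26] L. Chen, J. Lian, Y. Mao, G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809.

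[Cór77] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1977.

[DMZ23] M. Deng, X. Mao, Z. Zhong. On problems related to unbounded SubsetSum: a unified combinatorial approach. SODA 2023.

[HX24] Q. He, Z. Xu. Simple and faster algorithms for Knapsack. SOSA 2024.

[Jin24] C. Jin. 0-1 Knapsack in nearly quadratic time. STOC 2024.

[JPSX26] C. Jin, J. Park, B. Saha, Y. Xu. Deterministic monotone min-plus product and convolution. arXiv:2605.07150.

[Kar09] C. Karande. Polynomially correlated knapsack is NP-complete. arXiv:0910.2649.

[Mao24] X. Mao. $(1-\epsilon)$-approximation of Knapsack in nearly quadratic time. STOC 2024.

[MVV87] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[Sei93] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, Springer, 1993.

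[Zho26] H. Zhou. Bounded Knapsack in truly subquadratic time. arXiv:2611.15792, version of December 2026.
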